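\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[nocompress]{cite}
\usepackage{hyperref}

\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{On the Number of Optimal Switching Policies: Limits of Significance-Aware Non-linear Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the \emph{switching structure} simplifies the remote estimation of a Markov chain under the significance-aware Age of Consecutive Error (AoCE). Luo and Pappas proved that, at each transmission price, it is optimal to use one age threshold per estimation error. With $M$ source states and age functions clipped at $N$, this leaves $N^{M(M-1)}$ candidate policies. We ask how many of them are really needed, for irreducible sources with a self-transition at every state and channels with success probability in $(0,1)$. We first show that, for every such source and channel and every positive price, each candidate with finite thresholds is the only optimal candidate for some age functions. We then fix the age functions and let the price vary. For $M\geq 8$ and $N\geq 3$, the number of policies needed to remain optimal is $N^{\Theta(M^2)}$ in the worst case: one source needs at least $(N-1)^{\lfloor M/4-1\rfloor^2}$, and for fixed $M$ no source needs more than $O(N^{M(M-1)/2})$. For each fixed symmetric source with $M\geq 3$, the worst case over age functions lies between $\Omega(N^{M-2})$ and $O(N^M)$. Both lower bounds also hold for switching policies when the price is fixed and the channel varies. Finally, if transition probabilities and prices may span a doubly exponential range, $2^{\Omega(M)}$ policies can be needed even to stay within a prescribed factor of the optimum. The main lesson is that \emph{each optimal policy is simple, but the family of optimal policies need not be.}
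\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{hreshold} policies make optimal remote estimation practical on small devices. The optimization is carried out offline, and the sensor only compares a counter with a stored number. Luo and Pappas~\cite{LP} obtained such a result for Markov sources with prioritized states. Their metric, the \emph{significance-aware Age of Consecutive Error} (AoCE), charges each estimation error $(i,j)$ its own non-decreasing function of the time for which it has lasted. They proved the optimality of a \emph{switching policy}, which transmits once this time reaches a threshold $\tau_{i,j}$. For $M$ states and a truncation size $N$, the search space shrinks to a set $\Pi^*$ of $N^{M(M-1)}$ policies.

These thresholds are computed for one transmission price $\lambda$ and one success probability $p_s$. Neither is likely to stay fixed, since the price is the multiplier of an energy budget and the channel drifts. A natural remedy is to store a table of policies. In the four-state example of~\cite[Tables~I and~II]{LP}, the tables are short and every threshold is non-decreasing in $\lambda$. Later work proposes to store the policies for all prices, and computes them with effort linear in their number~\cite{LLP}. This leads to a basic question: Does the switching structure keep the table small?

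This paper shows that it does not. Our contributions are listed below. All of them assume an irreducible source with a self-transition at every state, $0<p_s<1$, and age functions that are constant from age $N$ on.
\begin{itemize}
    \item We show that the switching structure cannot be refined without restricting the age functions. For every source, channel and positive price, we give explicit age functions under which \emph{all} policies in $\Pi^*$ tie. A perturbation makes any prescribed matrix of finite thresholds the only optimum in $\Pi^*$.
    \item We determine the worst-case table size up to a constant factor in the exponent. For $M\geq8$ and $N\geq 3$, a single system can need $(N-1)^{\lfloor M/4-1\rfloor^2}$ policies as the price varies. For large $M$ and $N$ this is $|\Pi^*|^{1/16-o(1)}$. A standard polyhedral argument limits the table to $O(|\Pi^*|^{1/2})$ for fixed $M$.
    \item We show that source symmetry lowers the exponent from quadratic to linear in $M$. For each symmetric source with $M\geq 3$, the worst case over age functions is between $\Omega(N^{M-2})$ and $O(N^M)$. With four states, one threshold can already rise and fall $\Omega(N)$ times as the price increases. Both lower bounds carry over to tables of switching policies indexed by $p_s$.
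    \item We show that approximation is not a general remedy. For each factor $\Gamma$ and each $M\geq 6$, some source needs more than $2^{\lfloor M/3\rfloor-2}$ policies to be within a factor $\Gamma$ of the optimum at all prices. This example uses doubly exponentially small transition probabilities.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model and the table problem. The theorems are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:numerical}. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Related Work}\label{sec:related}
Threshold policies minimize the Age of Incorrect Information of symmetric sources~\cite{Maatouk}, and two thresholds suffice for the missed and false alarms of a binary source~\cite{LPbinary}. For non-linear functions of the Age of Information, the optimal threshold increases with the price. This property, known as indexability~\cite{Whittle}, underlies index policies for several sources~\cite{Tripathi,NinoMora}. When a single threshold describes the policy, the table cannot be longer than the list of possible thresholds. This is the case for the linear Gaussian example in~\cite{LPfront}.

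For the AoCE with a maximum a posteriori receiver, the optimal transmission \emph{frequency} is monotone in the price~\cite{LPmap}. The trade-off curve of a bi-objective Markov decision process (MDP) is piecewise linear under standard assumptions, with deterministic policies at its corners~\cite{LLP,LPfront}. The SPLIT algorithm~\cite{LLP} finds this curve with a number of MDP solutions linear in the number of corners. We are not aware of earlier lower bounds on this number for the AoCE.

Parametric linear programs can have exponentially many breakpoints~\cite{Murty}. In fixed dimension, the largest possible order is attained by deformed products~\cite{AZ} and matches McMullen's upper bound theorem~\cite{McMullen}. Our upper bound for general sources is a routine use of that theorem. Our lower bounds compose sawtooth maps, an idea familiar from such constructions and from neural networks~\cite{Telgarsky}. We also borrow the ideas of cost shaping~\cite{Ng} and of restarting a stopping problem~\cite{KV}. The recursion behind our approximation bound is due to Allamigeon \emph{et al.}~\cite{ABGJ}. Kaul and V\'egh~\cite{KaulVegh} adapted it to general MDPs and analyzed it as an approximation of the square root. In that part, only its realization by a remote estimation system is new.

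The work nearest to ours is~\cite{LP}, whose model we adopt. The general lower bounds above do not apply to this model, for three reasons: i) The sensor does not control the source and can only copy the current state to the receiver. ii) Every transmission has the same price, and every age function is non-negative and non-decreasing. iii) One $M$-state chain governs all $M(M-1)$ errors. Spending a few source states on each stage of a known construction therefore gives an exponent linear in $M$. To reach a quadratic exponent, we reuse the same source states under many different estimates. For symmetric sources the transition matrix cannot be designed at all, and the whole construction is carried by the age functions.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Remote Estimation Model}
The source $\{X_t\}$ is a Markov chain on $\set{X}=\{1,\ldots,M\}$, $M\geq2$, with transition matrix $Q$. In slot $t$ the sensor transmits ($A_t=1$) or stays silent ($A_t=0$). Transmissions succeed independently with probability $p_s=1-p_f$. After a success $\hat X_{t+1}=X_t$, and otherwise $\hat X_{t+1}=\hat X_t$. Feedback tells the sensor the estimate. We take $X_1=\hat X_1=1$.

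The AoCE $\Delta_t$ is zero if $X_t=\hat X_t$. Otherwise it counts the consecutive slots, up to and including $t$, in which $(X_t,\hat X_t)$ has had its present value. A slot in error $(i,j)$ at age $\delta$ costs $c_{i,j}(\delta)$, which is written $D_{i,j}g_{i,j}(\delta)$ in~\cite{LP}. Synced slots have no estimation cost. A \emph{cost profile} is a family $c=(c_{i,j})_{i\neq j}$ of non-negative, non-decreasing functions that are constant for $\delta\geq N$. For such functions, truncating the age at $N$ is exact.

\begin{assumption}\label{as:standing}
Throughout, $Q$ is irreducible, $q_i\triangleq Q_{i,i}>0$ for all $i$, $0<p_s<1$, and $N\geq2$.
\end{assumption}

A policy $\pi$ may be randomized and history-dependent. At price $\lambda\geq0$ its average cost is
\begin{align}
\set{L}(\pi,\lambda)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}^\pi\big[c_{X_t,\hat X_t}(\Delta_t)+\lambda A_t\big],
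\end{align}
and $\set{L}^*(\lambda)=\inf_\pi\set{L}(\pi,\lambda)$. A switching policy is silent in synced states and transmits in error $(i,j)$ exactly when $\Delta_t\geq\tau_{i,j}$. We use the following result of~\cite[Theorem~2 and Section~IV-C]{LP}: the truncated problem has an optimal switching policy with thresholds in $\{1,\ldots,N,\infty\}$. The threshold $N$ will turn out to be redundant. We therefore put
\begin{align}
\set{T}=\{1,\ldots,N-1,\infty\},\qquad m=M(M-1),
\end{align}
and let $\Pi^*$ be the set of the $N^m$ switching policies with thresholds in $\set{T}$.

\subsection{System Evolution}
A \emph{sojourn} is a maximal run of slots in which the source does not move. Sojourns occur at a long-run rate $\nu>0$ that depends only on $Q$. Their states form a chain with transition matrix $P_{i,j}=Q_{i,j}/(1-q_i)$ for $j\neq i$ and $P_{i,i}=0$.

Consider a sojourn that starts in error $(i,j)$ with threshold $\tau$. The probability that it contains an \emph{update}, i.e., a successful transmission, and its expected estimation cost are
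\begin{align}
r_i(\tau)&=\frac{p_s\,q_i^{\tau-1}}{1-q_ip_f},\qquad r_i(\infty)=0,\label{eq:r}\\
C_{i,j}(\tau)&=\sum_{\delta\geq1}q_i^{\delta-1}p_f^{(\delta-\tau)^+}c_{i,j}(\delta).\label{eq:C}
\end{align}
The pairs $(X_t,\hat X_t)$ at the starts of sojourns form the \emph{pair chain}. From an error $(i,j)$, it moves to $(i',i)$ with probability $r_i(\tau_{i,j})P_{i,i'}$ and to $(i',j)$ with probability $(1-r_i(\tau_{i,j}))P_{i,i'}$. From $(i,i)$, it moves to $(i',i)$ with probability $P_{i,i'}$.

\begin{definition}
A \emph{class} is a recurrent class of the pair chain under some policy in $\Pi^*$, together with the thresholds of the errors in it. We refer to a class by its stationary law $\mu$.
\end{definition}

\begin{lemma}\label{lem:sojourn}
Let $\kappa=\lambda/p_s$. Then $\set{L}^*(\lambda)=\nu\ell^*(\kappa)$, where
\begin{align}
\ell^*(\kappa)=\min_{\mu}\sum_{i\neq j}\mu(i,j)\big[C_{i,j}(\tau_{i,j})+\kappa r_i(\tau_{i,j})\big]\label{eq:ell}
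\end{align}
and the minimum is over all classes. Some policy in $\Pi^*$ is optimal. A policy in $\Pi^*$ is optimal if and only if every class that it can reach attains this minimum.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:sojourn}.
\end{proof}

\subsection{Policy Table Problem}
\begin{definition}
Fix $Q$, $p_s$ and $c$. For $\Gamma\geq1$, let $K_\Gamma$ be the smallest size of a set of policies that contains, for every $\lambda\geq0$, a policy $\pi$ with $\set{L}(\pi,\lambda)\leq\Gamma\set{L}^*(\lambda)$. We call $K=K_1$ the \emph{table size}.
\end{definition}

By Lemma~\ref{lem:sojourn}, $\set{L}^*$ is concave and piecewise linear. The cost of any policy is convex in $\lambda$, so a policy can be optimal at two prices only if $\set{L}^*$ is affine between them. Conversely, a policy in $\Pi^*$ has an affine cost. If it is optimal inside a linear piece, it is optimal on the whole piece. Hence $K$ is the number of linear pieces of $\set{L}^*$ on $[0,\infty)$. These pieces correspond to the corners of the trade-off curve between estimation cost and transmission frequency.

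We address four questions:
\begin{enumerate}
    \item Can some switching policies be ruled out in advance?
    \item How large can $K$ be?
    \item How much does source symmetry help?
    \item Does a small table suffice for approximate optimality?
\end{enumerate}

\section{Main Results}\label{sec:main}
We take these questions in order. The first answer also supplies the tool for the next two, namely a cost profile around which costs and prices of either sign can be simulated.

\subsection{Attainable Switching Policies}
\begin{lemma}\label{lem:tie}
Let $0<\kappa_0<\chi<\kappa_0/\max_iq_i$, and define
\begin{align}
c^0_{i,j}(\delta)=\begin{cases}\chi-\kappa_0,&\delta=1,\\[2pt]
\dfrac{(1-q_i)\kappa_0+\chi Q_{i,j}}{q_i},&\delta\geq2.\end{cases}\label{eq:c0}
\end{align}
Then $0<c^0_{i,j}(1)<c^0_{i,j}(2)$. Whenever $\lambda/p_s=\kappa_0$, every class costs $\chi$ per sojourn, so every policy in $\Pi^*$ has average cost $\nu\chi$.
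\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:tie}.
\end{proof}

\begin{theorem}\label{thm:all}
Fix any $Q$, $p_s$ and $N$ as in Assumption~\ref{as:standing}, and any $\lambda>0$. For every $\pi\in\Pi^*$ with finite thresholds, there is a cost profile under which $\pi$ is the only optimal policy in $\Pi^*$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:all}.
\end{proof}

\begin{remark}
Knowing the source, the channel and the price thus implies no relation between the thresholds of different errors. Any sharper structural result must use information about the age functions.
\end{remark}

\subsection{Table Size for General Sources}
In Theorem~\ref{thm:all}, each policy has its own cost profile. Our main result shows that one profile already requires a fixed power of $|\Pi^*|$ when the price varies.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:standing}, the following hold.
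\begin{itemize}
\item[i.] For every $M\geq8$, $N\geq3$ and $p_s$, there are an $M$-state source and a cost profile with
\begin{align}
K\geq(N-1)^{\lfloor M/4-1\rfloor^2}.
\end{align}
\item[ii.] Every source and cost profile satisfy
\begin{align}
K\leq1+2\binom{mN+1}{m/2}\leq 1+2(3eN)^{m/2}.
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
The system in part i is described by $O(M^2N)$ numbers, yet any algorithm that lists its trade-off curve must output $N^{\Omega(M^2)}$ corners. This does not make the problem hard at one given price, where it is a linear program of polynomial size.
\end{remark}

\subsection{Table Size for Symmetric Sources}
As in~\cite{LP}, a source is \emph{symmetric} if $Q_{i,i}=q$ and $Q_{i,j}=(1-q)/(M-1)$ for all $i\neq j$. If all errors also share one cost function, a common threshold is optimal~\cite[Corollary~2]{LP}, so $K\leq N+1$. The next result isolates the effect of giving different errors different age functions.

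\begin{theorem}\label{thm:symmetric}
Let the source be symmetric, with $0<q<1$.
\begin{itemize}
\item[i.] If $M\geq3$ and $N$ is large enough in terms of $M$ and $q$, then for every $p_s\in(0,1)$ there is a cost profile with
\begin{align}
K\geq Z\triangleq(\lfloor N/M\rfloor-1)^{M-2}.
\end{align}
Moreover, there are prices $\lambda_1<\cdots<\lambda_Z$ and one error with the following property. At each $\lambda_a$, all optimal policies in $\Pi^*$ give this error the same threshold, and this threshold changes from each price to the next.
\item[ii.] Every cost profile satisfies $K\leq(eMN)^M$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:symmetric}.
\end{proof}

\begin{remark}
A threshold takes only $N$ values. For $M\geq4$, the threshold in part i therefore reverses direction $\Omega(N^{M-3})$ times. By relabeling the states, the error can be made a missed alarm. This covers the source and channel of~\cite[Table~I]{LP}, so the monotonicity seen there depends on the chosen age functions. In particular, the monotonicity required by Whittle's index can fail for symmetric sources.
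\end{remark}

It was observed in~\cite{LP} that a threshold need not be monotone in the channel quality. Our examples show how strongly the optimal policy can depend on it.

\begin{corollary}\label{cor:channel}
In Theorems~\ref{thm:general}.i and~\ref{thm:symmetric}.i, prescribe a price $\lambda_0>0$ and an open interval $I\subset(0,1)$ containing $p_s$. The cost profile can be chosen so that the same lower bound holds for the size of every subset of $\Pi^*$ that contains an optimal policy at price $\lambda_0$ for each success probability in $I$.
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:channel}.
\end{proof}

\subsection{Approximately Optimal Tables}
The preceding examples are small perturbations of~\eqref{eq:c0}, so a wrong policy loses little at the prices used in the proofs. A different construction gives a lower bound that survives any constant-factor loss.

\begin{theorem}\label{thm:approx}
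For every $M\geq6$, $\Gamma\geq1$ and $p_s\in(0,1)$, there are an $M$-state source and a cost profile with $K_\Gamma>2^{\lfloor M/3\rfloor-2}$. The costs can be taken independent of the age.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:approx}.
\end{proof}

\begin{remark}
This source has transition probabilities that are doubly exponentially small in $M$, and the prices span a doubly exponential range. For fixed $\Gamma>1$, such a price range is unavoidable. A policy that is optimal at $\lambda$ is within a factor $\Gamma$ of the optimum on $[\lambda,\Gamma\lambda]$, so $n$ policies cover $[\lambda,\Gamma^n\lambda]$.
\end{remark}

\section{Numerical Examples}\label{sec:numerical}
The values in this section are computed directly from the formulas above.

\textbf{A complete tie:} Take the first source of~\cite[Section~V]{LP}, with $M=4$, $q=0.7$ and $p_s=0.9$, so that $\nu=0.3$. For $\lambda=6.3$ and $\chi=8$, \eqref{eq:c0} charges $1$ at age one and $29/7$ afterwards. A sensor that never transmits pays
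\begin{align}
\tfrac34\big(0.3\cdot1+0.7\cdot\tfrac{29}{7}\big)=2.4.\notag
\end{align}
A sensor that transmits in every error has $r_i(1)=30/31$. A fraction $93/94$ of its sojourns start in error, and each of these costs $752/93$. It also pays $0.3\cdot 8=2.4$.

\textbf{Growth exponents:} Table~\ref{tab:exponents} compares the exponent of $N$ in $|\Pi^*|$ with our bounds on the worst-case table size.

\begin{table}[ht]
\centering
\caption{Exponent of $N$ for fixed $M$.}
\label{tab:exponents}
\begin{tabular}{cccc}
\toprule
$M$ & $|\Pi^*|$ & $K$, general sources & $K$, symmetric sources\\
\midrule
40 & 1560 & 81 to 780 & 38 to 40\\
100 & 9900 & 576 to 4950 & 98 to 100\\
200 & 39800 & 2401 to 19900 & 198 to 200\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have measured what remains of the AoCE problem once the switching structure is known. Under Assumption~\ref{as:standing}, every policy in $\Pi^*$ with finite thresholds can be the only optimum. A single system can require $N^{\Theta(M^2)}$ policies as the price varies, and source symmetry reduces the worst-case exponent to between $M-2$ and $M$. We have not determined the exact exponents. For general sources, the coefficient of $M^2$ lies between $1/16$ and $1/2$. It is also open whether the bounds of Theorems~\ref{thm:general}.i and~\ref{thm:symmetric}.i persist for linear or exponential age functions.

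\appendices
\section{Proof of Lemma~\ref{lem:sojourn}}\label{app:sojourn}
Fix an error and drop the indices. The error reaches age $\delta$ exactly when the source stays for $\delta-1$ more slots and the $(\delta-\tau)^+$ earlier attempts fail. This gives~\eqref{eq:C}. An update occurs at age $\delta\geq\tau$ with probability $q^{\delta-1}p_f^{\delta-\tau}p_s$, and summing gives~\eqref{eq:r}. The same sum without the factor $p_s$ is the expected number of attempts, so the expected transmission cost is $\kappa r(\tau)$. Subtracting consecutive values gives, for every integer $\tau\geq1$,
\begin{align}
\frac{C(\tau+1)-C(\tau)}{r(\tau)-r(\tau+1)}=\frac{q(1-qp_f)}{1-q}\sum_{n\geq0}(qp_f)^nc(\tau+1+n).\label{eq:slope}
\end{align}

The next source state is independent of the length of the sojourn and of the channel outcomes. The pair chain therefore has the stated transitions. By the ergodic theorem, the cost per slot is $\nu$ times the cost per sojourn. Optimizing over switching policies is thus a finite MDP whose states are the pairs and whose actions are the thresholds.

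The right side of~\eqref{eq:slope} is the same for all $\tau\geq N-1$. Hence $(r(N),C(N))$ is a convex combination of the points for $N-1$ and $\infty$. Action $N$ is then a randomization of two other actions and can be deleted.

If all thresholds are finite, then $0<r_i<1$ and the pair chain is irreducible. Indeed, the source can move to $j$, the estimate can become $j$, and the source can then move to any state without another update. The MDP is therefore communicating. By~\cite[Ch.~8--9]{Puterman}, it has a deterministic optimal policy, and its optimal cost is the same from every state. This cost is the least cost of a class, which is~\eqref{eq:ell}. The cost of a policy is a positive mixture of the costs of the classes it can reach, which proves the last assertion. \hfill$\square$

We record one more consequence of the communicating property~\cite[Ch.~9]{Puterman}. For every real $\kappa$ there is a function $U$ on $\set{X}^2$ such that, with $W(i,j)=\sum_{i'}P_{i,i'}U(i',j)$ and $\ell=\ell^*(\kappa)$,
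\begin{align}
\ell+U(i,i)&=W(i,i),\label{eq:B1}\\
\ell+U(i,j)&\leq C_{i,j}(\tau)+r_i(\tau)\big(\kappa+W(i,i)\big)\notag\\
&\quad+(1-r_i(\tau))W(i,j)\label{eq:B2}
\end{align}
for all $i\neq j$ and $\tau\in\set{T}$. For each error, some $\tau$ gives equality in~\eqref{eq:B2}, and any policy made of such thresholds is optimal.

\section{Proof of Lemma~\ref{lem:tie}}\label{app:tie}
First, $c^0_{i,j}(2)\geq\kappa_0/q_i-\kappa_0>\chi-\kappa_0>0$. For $c^0$, every ratio in~\eqref{eq:slope} equals
\begin{align}
\theta=\frac{q_i}{1-q_i}c^0_{i,j}(2)=\kappa_0+\chi P_{i,j},\notag
\end{align}
and $C_{i,j}(\infty)=\chi-\kappa_0+\theta$. Hence $C_{i,j}(\tau)=\chi-\kappa_0+(1-r_i(\tau))\theta$, that is,
\begin{align}
C_{i,j}(\tau)+\kappa_0r_i(\tau)=\chi\big[1+(1-r_i(\tau))P_{i,j}\big].\label{eq:shape}
\end{align}
A sojourn starts in $(j,j)$ exactly when the previous one started in an error $(i,j)$, had no update, and was followed by a jump to $j$. Every class therefore satisfies
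\begin{align}
\sum_j\mu(j,j)=\sum_{i\neq j}\mu(i,j)(1-r_i(\tau_{i,j}))P_{i,j}.\notag
\end{align}
Summing~\eqref{eq:shape} against $\mu$ over the errors gives $\chi\sum_{i,j}\mu(i,j)=\chi$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
We first describe the permitted perturbations of $c^0$. List $\set{T}$ as $w_1<\cdots<w_N$, so that $w_N=\infty$. Fix an error and drop the indices. The \emph{slopes} of a function $\gamma:\set{T}\to\mathbb{R}$ are
\begin{align}
\theta_d=\frac{\gamma(w_{d+1})-\gamma(w_d)}{r(w_d)-r(w_{d+1})},\qquad1\leq d\leq N-1.\notag
\end{align}
They determine $\gamma$ up to a constant. For real $y$,
\begin{align}
&[\gamma(w_d)+r(w_d)y]-[\gamma(w_{d+1})+r(w_{d+1})y]\notag\\
&\qquad=(r(w_d)-r(w_{d+1}))(y-\theta_d).\label{eq:compare}
\end{align}
If the slopes increase, $w_d$ is thus the unique minimizer of $\gamma+ry$ when $\theta_{d-1}<y<\theta_d$. A bound with index $0$ or $N$ is omitted here.

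\begin{definition}
Let $e_d=\theta_{d+1}-\theta_d$ for $d\leq N-2$, and $e_{N-1}=0$. The function $\gamma$ is \emph{regular} if $e_d\geq qp_fe_{d+1}$ for $1\leq d\leq N-2$.
\end{definition}

Regular functions form a convex cone that contains $a+br$ for all real $a$ and $b$. By~\eqref{eq:slope}, the slopes of $C$ determine $c(2),\ldots,c(N)$, while $c(1)$ enters $C$ as an additive constant. So~\eqref{eq:C} is a linear bijection between real vectors $(c(1),\ldots,c(N))$ and functions on $\set{T}$. Moreover,~\eqref{eq:slope} gives
\begin{align}
e_d-qp_fe_{d+1}=\frac{q(1-qp_f)}{1-q}\big(c(d+2)-c(d+1)\big).\notag
\end{align}
A regular $\gamma$ therefore comes from a real vector $\tilde c$ with $\tilde c(2)\leq\cdots\leq\tilde c(N)$.

Now give each error a regular function $\gamma_{i,j}$, with corresponding vector $\tilde c_{i,j}$. By Lemma~\ref{lem:tie}, $c^0+\zeta\tilde c$ is a cost profile for all small $\zeta>0$. At $\kappa=\kappa_0+\zeta k$, a class $\mu$ costs $\chi+\zeta V(\mu,k)$ per sojourn, where
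\begin{align}
V(\mu,k)=\sum_{i\neq j}\mu(i,j)\big[\gamma_{i,j}(\tau_{i,j})+k\,r_i(\tau_{i,j})\big].\label{eq:V}
\end{align}

Two regular \emph{penalty functions} will be used. The function with $\gamma(w_a)=0$ and slopes $\theta_d=d-a+\frac12$ is positive except at $w_a$. The function with $\gamma(w_a)=0$ and slopes $\theta_d=\min\{d-a,0\}$ vanishes on $\{w_a,\ldots,w_N\}$ and is positive elsewhere.

To prove the theorem, take $\kappa_0=\lambda/p_s$ and $k=0$. Give each error the penalty that vanishes only at its threshold under $\pi$. The optimal classes are then exactly the classes of $\pi$. The pair chain of $\pi$ is irreducible, so there is one such class and it contains every error. By Lemma~\ref{lem:sojourn}, $\pi$ is the only optimal policy in $\Pi^*$. \hfill$\square$

The next two appendices use this argument in the following form.

\begin{definition}
A \emph{signed model} gives each error a regular function $\gamma_{i,j}$ and a set of allowed thresholds, which is either a singleton or of the form $\{w_a,\ldots,w_N\}$. An error is \emph{pinned} to $\tau$ if only $\tau$ is allowed and $\gamma_{i,j}=0$. A class is \emph{best} at $k\in\mathbb{R}$ if it minimizes~\eqref{eq:V} among the classes with allowed thresholds. Numbers $k_1,\ldots,k_Z$ are \emph{separated} if no class is best at two of them.
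\end{definition}

\begin{lemma}\label{lem:transfer}
Let $k_1,\ldots,k_Z$ be separated in a signed model, and let $\lambda_0=p_s\kappa_0>0$. There is $\tilde c$ such that the following holds for all small $\zeta>0$. Under the cost profile $c^0+\zeta\tilde c$, the optimal classes at $\lambda_a=\lambda_0+\zeta p_sk_a$ are the best classes at $k_a$. In particular, $K\geq Z$.
\end{lemma}
\begin{proof}
Add to each $\gamma_{i,j}$ a multiple $H$ of the penalty that vanishes exactly on its allowed set. There are finitely many classes and finitely many $k_a$. For large $H$, the minimizers of~\eqref{eq:V} over all classes at $k_a$ are therefore the best classes. Let $\tilde c$ correspond to the penalized functions. This proves the first claim. If $\set{L}^*$ were affine between two of the $\lambda_a$, a class optimal at their midpoint would be optimal at both. So no linear piece contains two of them.
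\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\subsection{Lower Bound}
Let $h=\lfloor M/4\rfloor-1$ and $R=h^2$. The source will pass repeatedly through $h$ pairs of states, and the estimate will count $h$ such passes. This creates $R$ decision stages. Each stage multiplies the number of separated prices by at least $N-1$.

{\it Step 1: The source.} There are $2h$ \emph{working states} $f_l,f'_l$ with $1\leq l\leq h$, and two \emph{corridors}
\begin{align}
\alpha_0\to\alpha_1\to\cdots\to\alpha_h,\qquad\beta_0\to y\to\beta_1\to\cdots\to\beta_h.\notag
\end{align}
Each arrow has jump probability one, except that $y$ jumps to a further state $z$ with probability $\eta$. From $z$, a path through the remaining $M-4h-4$ states leads to $\beta_1$.

Write $[x]$ for the unit mass at state $x$. Define the laws $A_1=[\alpha_0]$, $B_1=[\beta_0]$, and
\begin{align}
A_{l+1}=\tfrac12[f_l]+\tfrac12B_l,\qquad B_{l+1}=\tfrac12[f'_l]+\tfrac12B_l.\label{eq:AB}
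\end{align}
Both $f_l$ and $f'_l$ jump with law $A_l$. The states $\alpha_h$ and $\beta_h$ jump with laws $A_{h+1}$ and $B_{h+1}$, respectively. This matrix $P$ is irreducible and has zero diagonal. The self-transition probability is $\frac12$ at working states and $q$ at all other states. The numbers $\eta$ and $q$ are chosen in Step~5.

{\it Step 2: The signed model.} Let $r$ be the function~\eqref{eq:r} of a working state. Let $\gamma$ have slopes $\theta_d=d$, and put
\begin{align}
\tilde\gamma(w_d)=\gamma(w_d)+(-1)^d\epsilon.\notag
\end{align}
The regularity inequalities are strict for $\gamma$. We can therefore fix $\epsilon>0$ so small that $\tilde\gamma$ is regular and its $d$th slope differs from $d$ by less than $\frac12$.

For $1\leq u\leq h$, the estimates $\alpha_u$ and $\beta_u$ form \emph{layer} $u$. For an estimate $j$ in layer $u$, the errors $(f_l,j)$ and $(f'_l,j)$ belong to \emph{stage} $n=(u-1)h+l$. They allow all thresholds and have the functions $\Lambda_n\tilde\gamma$ and $\Lambda_n\gamma$, respectively. The scales $\Lambda_n>0$ are chosen in Step~4. The following errors are pinned to threshold $1$.
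\begin{center}
\begin{tabular}{ll}
\toprule
Estimate & Source state\\
\midrule
$\alpha_u$ or $\beta_u$, $u\geq1$ & $\alpha_{u-1}$ or $\beta_{u-1}$\\
$\alpha_0$ & $z$\\
$\beta_0$ & $y$\\
$y$ & $\beta_0$ or $z$\\
any other & $\beta_h$\\
\bottomrule
\end{tabular}
\end{center}
All remaining errors are pinned to $\infty$.

{\it Step 3: Renewal analysis.} We first study the \emph{ideal} pair chain, in which the updates in this table occur with probability one. From every pair, an update to $\beta_h$ can be reached. Each allowed policy thus has one recurrent class, and the updates to $\beta_h$ are renewal times.

A renewal cycle begins with a \emph{descent}, which ends at the first update to a working state, to $\alpha_0$, or to $\beta_0$. During the descent, each passage through a corridor lowers the layer by one. Let $G$ be the expected sum of the $\gamma_{i,j}$ over the descent. Let $\pi_\alpha$ and $\pi_\beta$ be the probabilities that it ends at $\alpha_0$ and $\beta_0$. These quantities depend on the policy but not on $\eta$, and $\pi_\beta\geq2^{-R}$ by~\eqref{eq:AB}.

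The descent has bounded length. If it ends at a working state, the rest of the cycle has expected length $O(1)$ as $\eta\to0$. Otherwise the cycle continues until the source has visited $z$ and then $\beta_h$. This takes $1/\eta$ visits to $y$ on average, hence $T/\eta+O(1)$ sojourns, where $T$ is the mean return time to $y$ when $\eta=0$. After $\alpha_0$, only two more updates occur. After $\beta_0$, the estimate alternates between $\beta_0$ and $y$, and $2/\eta+O(1)$ updates occur on average.

Put $k=\eta t/2$ with $t$ fixed. By the renewal-reward theorem,
\begin{align}
\frac T\eta V(\mu,k)\to\frac{G+\pi_\beta t}{\pi_\alpha+\pi_\beta}\qquad\text{as }\eta\to0.\label{eq:ratio}
\end{align}

{\it Step 4: Folding.} Charge a terminal amount $a_1$ if the descent ends at $\alpha_0$, and $b_1$ if it ends at $\beta_0$. For $n=(u-1)h+l$ with $1\leq l\leq h+1$, let $a_n$ be the least expected remaining cost of the descent when the estimate is in layer $u$ and the next source state has law $A_l$. Define $b_n$ in the same way with $B_l$. The two meanings of the index $uh+1$ agree, because a corridor entered in layer $u+1$ is left in layer $u$. By~\eqref{eq:AB},
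\begin{align}
a_{n+1}=\tfrac12\big(\tilde\phi_n(a_n)+b_n\big),\quad b_{n+1}=\tfrac12\big(\phi_n(a_n)+b_n\big),\label{eq:fold}
\end{align}
where
\begin{align}
\phi_n(a)=\min_{\tau\in\set{T}}\{\Lambda_n\gamma(\tau)+(1-r(\tau))a\}\notag
\end{align}
and $\tilde\phi_n$ is defined with $\tilde\gamma$. Every allowed policy satisfies
\begin{align}
G+\pi_\alpha a_1+\pi_\beta b_1\geq b_{R+1}.\label{eq:dp}
\end{align}
Equality holds exactly when the policy uses minimizing thresholds at all stage errors that the descent visits with positive probability. Under every allowed policy, the descent can visit a primed working state at each stage. Since $r<1$, it can also visit an unprimed one at each stage $n<R$.

Let $\xi_d=\frac12-d$. By~\eqref{eq:compare}, $w_d$ is the unique minimizer for both $\phi_n$ and $\tilde\phi_n$ at $\Lambda_n\xi_d$. Therefore
\begin{align}
(\tilde\phi_n-\phi_n)(\Lambda_n\xi_d)=(-1)^d\Lambda_n\epsilon.\label{eq:saw}
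\end{align}
Between $\Lambda_n\xi_{d+1}$ and $\Lambda_n\xi_d$, all minimizers of both functions lie in $\{w_d,w_{d+1}\}$.

We now solve~\eqref{eq:fold} backwards from $b_{R+1}=0$. Put $\Lambda_R=1$ and take the $N$ points $(a_R,b_R)=(\xi_d,-\phi_R(\xi_d))$, with labels $d_R=d$. Suppose that finitely many points $(a_{n+1},b_{n+1})$ have been constructed. Choose $\Lambda_n$ so large that $2|a_{n+1}-b_{n+1}|<\Lambda_n\epsilon$ at all of them. For each point and each label $d_n=d\in\{1,\ldots,N-1\}$, continuity and~\eqref{eq:saw} give $a_n\in(\Lambda_n\xi_{d+1},\Lambda_n\xi_d)$ with
\begin{align}
(\tilde\phi_n-\phi_n)(a_n)=2(a_{n+1}-b_{n+1}).\notag
\end{align}
Put $b_n=2b_{n+1}-\phi_n(a_n)$. Then~\eqref{eq:fold} holds. The two functions have no common minimizer at $a_n$, since their difference would then be $\pm\Lambda_n\epsilon$. So one has the unique minimizer $w_d$ and the other has the unique minimizer $w_{d+1}$.

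This yields a point $(a_1,b_1)$ with $b_{R+1}=0$ for each of the $N(N-1)^{R-1}$ label sequences. Put $t=b_1-a_1$. Then~\eqref{eq:dp} reads
\begin{align}
\frac{G+\pi_\beta t}{\pi_\alpha+\pi_\beta}\geq-a_1.\notag
\end{align}
The minimizers of this ratio are thus the policies with equality in~\eqref{eq:dp}. The thresholds of such a policy at the visited errors determine every label $d_n$. Hence no policy minimizes the ratio for two label sequences.

{\it Step 5: Removing the idealization.} There are finitely many policies and values of $t$. By~\eqref{eq:ratio}, we can fix $\eta$ so small that, at each $k=\eta t/2$, every best policy of the ideal chain minimizes the ratio. Next, $r_i(1)\to1$ at all non-working states as $q\to1$, so the true pair chain converges to the ideal one. Every transition of the ideal chain is possible in the true chain. Each allowed policy therefore still has one recurrent class, and its stationary law converges to the ideal one. For $q$ close to one, every best policy of the true chain is thus best in the ideal chain.

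We obtain at least $(N-1)^R$ separated values, and Lemma~\ref{lem:transfer} proves part i.

\subsection{Upper Bound}
We use the upper bound theorem in the following form: a $d$-dimensional polytope with $n$ facets has at most $2\binom{n}{\lfloor d/2\rfloor}$ vertices~\cite{McMullen},~\cite[Ch.~5]{Matousek}.

Let $\set{D}$ be the set of all $(\kappa,\ell,U)\in\mathbb{R}^{M^2+2}$ that satisfy~\eqref{eq:B1},~\eqref{eq:B2} and $U(1,1)=0$. The $i$th equation in~\eqref{eq:B1} contains a variable $U(i',i)$, $i'\neq i$, that occurs in no other equation. The $M+1$ equations are thus independent. So $\set{D}$ is cut out by $mN$ inequalities in an affine space of dimension $m+1$.

Averaging the constraints over an optimal class shows that $\ell\leq\ell^*(\kappa)$ on $\set{D}$. By Appendix~\ref{app:sojourn}, equality is attained for every $\kappa$. Let $\kappa'$ be a breakpoint of $\ell^*$, and let $s$ lie strictly between its one-sided derivatives there. The maximizers of $\ell-s\kappa$ on $\set{D}$ form a non-empty face on which $\kappa=\kappa'$. Distinct breakpoints give disjoint faces, so $K-1$ is at most the number of minimal faces of $\set{D}$.

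After factoring out the lineality space, the minimal faces are vertices. One further inequality, a large bound on the sum of the slacks, gives a polytope that retains all of them. It has dimension at most $m+1$ and at most $mN+1$ facets. Since $m$ is even, it has at most $2\binom{mN+1}{m/2}$ vertices. The last inequality of part ii follows from $\binom na\leq(en/a)^a$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:symmetric}}\label{app:symmetric}
Here $P_{i,j}=1/(M-1)$ for $i\neq j$, and $r_i=r$ for all $i$.

\subsection{Lower Bound}
{\it Step 1: An optimality test.} For a class $\mu$, let $\bar\mu_j=\sum_i\mu(i,j)$. The pair $(i,j)$ is entered from sojourns in states other than $i$ that leave the estimate equal to $j$. For $i\neq j$ this gives
\begin{align}
(M-1)\mu(i,j)=\bar\mu_j-\mu(i,j)(1-r(\tau_{i,j})),\notag
\end{align}
so $\mu(i,j)=\bar\mu_j/(M-r(\tau_{i,j}))$. Since the estimate is stationary, $\sum_{i\neq j}\mu(i,j)r(\tau_{i,j})(v_i-v_j)=0$ for every $v\in\mathbb{R}^M$. Hence
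\begin{align}
V(\mu,k)=\sum_j\bar\mu_j\sum_{i\neq j}\frac{\gamma_{i,j}(\tau_{i,j})+r(\tau_{i,j})(k+v_i-v_j)}{M-r(\tau_{i,j})}.\notag
\end{align}
Suppose that, with minima over the allowed thresholds,
\begin{align}
\sum_{i\neq j}\min_\tau\frac{\gamma_{i,j}(\tau)+r(\tau)(k+v_i-v_j)}{M-r(\tau)}=\rho\quad\text{for all }j.\label{eq:test}
\end{align}
Then the best value at $k$ is $\rho$, and every best class uses minimizing thresholds at each estimate $j$ with $\bar\mu_j>0$.

{\it Step 2: Two nearly equal functions.} Let $n=\lfloor N/M\rfloor$ and
\begin{align}
\epsilon_0=\frac{(1-q)q^n}{4n},\qquad\epsilon=\frac{(1-q)\epsilon_0}{8},\qquad\sigma=\frac{\epsilon}{2M}.\notag
\end{align}
We take $N$ so large that $n\geq2$ and
\begin{align}
2M(M+10)\,q^{N-n}\leq\epsilon\sigma^{M-3}.\label{eq:large}
\end{align}
This holds eventually, because the left side is $O(q^{(M-1)n})$ and the right side has order $(q^n/n)^{M-2}$.

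The \emph{window} consists of the last $n$ thresholds $\bar w_d=w_{N-n+d}$, $1\leq d\leq n$. Put $r_d=r(\bar w_d)$. Then $r_1\leq q^{N-n}\leq\epsilon_0/2$, and
\begin{align}
r_d-r_{d+1}\geq(1-q)q^nr_1=4n\epsilon_0r_1.\label{eq:rgap}
\end{align}
Let $\gamma$ have $\gamma(\infty)=0$ and slopes $\theta_{N-n+d}=d/n$, including for $d\leq0$. Define the lines
\begin{align}
u_d(x)=\frac{\gamma(\bar w_d)+r_dx}{r_1},\qquad\hat u_d(x)=\frac{M-r_1}{M-r_d}\,u_d(x).\notag
\end{align}
Each $\hat u_d$ has derivative in $[0,1]$. By~\eqref{eq:compare},
\begin{align}
u_d(x)=\sum_{d'=d}^{n-1}\frac{r_{d'}-r_{d'+1}}{r_1}\Big(x-\frac{d'}n\Big).\notag
\end{align}
Let $\xi_d=(d-\frac12)/n$. By~\eqref{eq:rgap}, $u_d(\xi_d)$ is smaller than every other $u_{d'}(\xi_d)$ by at least $2\epsilon_0$. On $[0,1]$ we have $|u_{d'}|\leq1$, so $|\hat u_{d'}-u_{d'}|\leq r_1\leq\epsilon_0/2$. The corresponding gap for the lines $\hat u_d$ is thus at least $\epsilon_0$, which exceeds $3\epsilon$.

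With $b=\min_d\hat u_d(0)$, define
\begin{align}
\phi(x)&=\min_d\hat u_d(x)-b,\notag\\
\tilde\phi(x)&=\min_d\{\hat u_d(x)+(-1)^d\epsilon\}-b,\notag
\end{align}
and $\psi=\tilde\phi-\phi$. These functions have two properties:
\begin{itemize}
\item[(P1)] $\phi$ and $\tilde\phi$ are non-decreasing and $1$-Lipschitz, $\phi(0)=0$, and $|\psi|\leq\epsilon$.
\item[(P2)] If $|x-\xi_d|\leq\epsilon$, both minima are attained only at $d$, and $\psi(x)=(-1)^d\epsilon$.
\end{itemize}

Let $\hat r=r_1/(M-r_1)$. The functions $\hat r\phi$ and $\hat r\tilde\phi$ are summands of the kind in~\eqref{eq:test}, with the window as the allowed set. The first comes from $\gamma^-=\gamma-b\hat r(M-r)$, which is regular. The second comes from the function $\gamma^+$ obtained by adding $(-1)^d\epsilon\hat r(M-r_d)$ to $\gamma^-(\bar w_d)$ for each $d$. These additions have size at most $2\epsilon r_1$. The bound~\eqref{eq:rgap} also holds for the step into the window, so each slope changes by at most $\epsilon/(n\epsilon_0)=(1-q)/(8n)$. The increments $e_1,\ldots,e_{N-2}$ of $\gamma^+$ therefore lie within $(1-q)/(4n)$ of $1/n$. Since $1-\frac{1-q}4\geq q(1+\frac{1-q}4)$, the function $\gamma^+$ is regular.

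{\it Step 3: The signed model.} Let $J=M-2$, and rename the states $0,1,\ldots,J$ and $*$. As before, the second entry of an error is the estimate.
\begin{itemize}
\item For $0\leq i<j\leq J$, the error $(i,j)$ allows the window. Its function is $\sigma^i\gamma^+$ if $i=j-1$, and $\sigma^i\gamma^-$ otherwise.
\item The errors $(*,j)$ with $1\leq j\leq J$, and the error $(J,*)$, are pinned to $\bar w_1$.
\item The errors $(*,0)$ and $(0,*)$ are pinned to $1$.
\item All other errors are pinned to $\infty$.
\end{itemize}
Every other estimate can be updated to $*$, and $*$ can be updated to $J$. Every allowed class thus has $\bar\mu_J>0$.

Write $\phi_i(x)=\sigma^i\phi(x/\sigma^i)$, and define $\tilde\phi_i$ and $\psi_i$ likewise. Put
\begin{align}
\eta=\hat r\,\frac{M-r(1)}{r(1)}\leq q^{N-n}.\notag
\end{align}
For $t\in[-3,3]$, let $t'=t/(1-\eta)$. We seek a solution of~\eqref{eq:test} with $\rho=\hat rt'$ and $v_0=0$. The equation of estimate $0$ is $v_*=\eta t'-k$. After this substitution, the equations of the estimates $j=1,\ldots,J$ are
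\begin{align}
-v_j+\sum_{i=0}^{j-2}\phi_i(k+v_i-v_j)+\tilde\phi_{j-1}(k+v_{j-1}-v_j)=t,\label{eq:node}
\end{align}
and the equation of estimate $*$ is
\begin{align}
k=\frac\eta2\Big(t'+\frac{t'-v_J}{1+\eta}\Big).\label{eq:close}
\end{align}

The left side of~\eqref{eq:node} decreases in $v_j$ at a rate of at least one. These equations therefore define continuous functions $v_1(k,t),\ldots,v_J(k,t)$ one after another. If every $k+v_i$ with $i<j$ moves by at most some amount, monotonicity shows that $v_j$ moves by at most the same amount. By induction,
\begin{align}
|v_j(k,t)-v_j(0,t)|\leq j|k|.\label{eq:lip}
\end{align}

{\it Step 4: Oscillation at $k=0$.} Set $k=0$ in~\eqref{eq:node}, and let $s_j(t)=v_j-v_{j+1}$ for $0\leq j<J$. The first equation is $s_0+\tilde\phi(s_0)=t$. By (P1), $s_0(-3)\leq-1$, $s_0(3)\geq1$, and $|s_0|\leq4$.

For $1\leq j<J$, subtract equation $j$ from equation $j+1$. This gives
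\begin{align}
&s_j+\sum_{i=0}^{j-1}\big[\phi_i(v_i-v_{j+1})-\phi_i(v_i-v_j)\big]+\phi_j(s_j)\notag\\
&\qquad=\psi_{j-1}(s_{j-1})-\psi_j(s_j).\label{eq:twin}
\end{align}
By (P1), the left side equals $\omega s_j$ for some $\omega\in[1,M]$. It follows that $|s_j|\leq2\epsilon\sigma^{j-1}$, and so $|v_J(0,t)|\leq5$. Moreover, if $s_{j-1}=\sigma^{j-1}\xi_d$, then (P2) and~\eqref{eq:twin} give
\begin{align}
(-1)^ds_j\geq\frac{\epsilon\sigma^{j-1}(1-\sigma)}{M}\geq\sigma^j.\label{eq:flip}
\end{align}

Call an interval of values of $t$ a \emph{$j$-sweep} if $s_j\leq-\sigma^j$ at one end and $s_j\geq\sigma^j$ at the other. By continuity, a $j$-sweep contains $n$ points, in monotone order, at which $s_j/\sigma^j$ equals $\xi_1,\ldots,\xi_n$. If $j+1<J$, then~\eqref{eq:flip} shows that the $n-1$ intervals between these points are $(j+1)$-sweeps.

Starting from the $0$-sweep $[-3,3]$, we obtain $Z=(n-1)^J$ intervals with disjoint interiors. At the two ends of each, $s_{J-1}/\sigma^{J-1}$ takes two different values among the $\xi_d$. Choosing a suitable end of each interval, from left to right, gives $t_1<\cdots<t_Z$ with
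\begin{align}
s_{J-1}(t_a)=\sigma^{J-1}\xi_{d_a},\qquad d_{a+1}\neq d_a.\notag
\end{align}

{\it Step 5: Restoring the price.} Fix $t=t_a$. By~\eqref{eq:large}, $(M+10)\eta\leq1$ and $|t'|\leq6$. For $|k|\leq1$, \eqref{eq:lip} gives $|v_J|\leq M+3$, so the right side of~\eqref{eq:close} has absolute value at most $(M+10)\eta$. By continuity,~\eqref{eq:close} has a solution $k_a$ with $|k_a|\leq(M+10)\eta$. All equations~\eqref{eq:test} now hold.

By~\eqref{eq:lip} and~\eqref{eq:large}, the number $k_a+v_{J-1}-v_J$ differs from $\sigma^{J-1}\xi_{d_a}$ by at most $2M|k_a|\leq\epsilon\sigma^{J-1}$. By (P2) and Step~1, every best class at $k_a$ gives the error $(J-1,J)$ the threshold $\bar w_{d_a}$.

The best value at $k_a$ is $\hat rt_a/(1-\eta)$, which increases strictly with $a$. The best value is non-decreasing in $k$, so $k_1<\cdots<k_Z$. A class that is best at two values of $k$ is best at all values between them. Since $d_{a+1}\neq d_a$, the $k_a$ are separated. Lemmas~\ref{lem:sojourn} and~\ref{lem:transfer} prove part i.

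\subsection{Upper Bound}
Fix $\kappa$ and take $U$ as in Appendix~\ref{app:sojourn}. Put $x_{i,j}=U(i,j)-U(i,i)$ and $v_j=\frac1M\sum_ix_{i,j}$. Then
\begin{align}
W(i,j)-W(i,i)=\frac{M(v_j-v_i)-x_{i,j}}{M-1}.\notag
\end{align}
Subtracting~\eqref{eq:B1} from~\eqref{eq:B2} and rearranging gives the equivalent inequality
\begin{align}
\frac{x_{i,j}+v_i-v_j}{M-1}\leq\frac{C_{i,j}(\tau)+r(\tau)(\kappa+v_i-v_j)}{M-r(\tau)}.\notag
\end{align}
An optimal policy is thus obtained by minimizing the right side for each error, with ties resolved in favor of the smallest $\tau$.

This is a minimum of $N$ fixed lines in the variable $\kappa+v_i-v_j$. The chosen threshold is determined by at most $N-1$ tests of the form $\kappa+v_i-v_j\leq b$, with constants $b$ that do not depend on $\kappa$. The whole policy is therefore determined by the position of $(\kappa,v_2-v_1,\ldots,v_M-v_1)\in\mathbb{R}^M$ relative to at most $m(N-1)$ closed half-spaces. After a small increase of the constants $b$, each possible outcome of the tests occurs in an open cell of the resulting hyperplane arrangement. By the standard cell count~\cite[Ch.~6]{Matousek},
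\begin{align}
K\leq\sum_{a=0}^M\binom{m(N-1)}{a}\leq\Big(\frac{em(N-1)}{M}\Big)^M\leq(eMN)^M.\notag
\end{align}
This proves part ii. \hfill$\square$

\section{Proof of Corollary~\ref{cor:channel}}\label{app:channel}
Both lower bounds come from Lemma~\ref{lem:transfer}. Keep its profile $c^0+\zeta\tilde c$, fix the price at $\lambda_0$, and consider the success probabilities
\begin{align}
p_a=\frac{\lambda_0}{\kappa_0+\zeta k_a}.\notag
\end{align}
They tend to $p_s$ as $\zeta\to0$. The profile $c^0$ does not involve the success probability, so Lemma~\ref{lem:tie} applies at each $p_a$. A class therefore costs $\chi+\zeta V_a$ per sojourn, where $V_a$ is~\eqref{eq:V} at $k_a$, with $\mu$, $r_i$ and the sojourn costs of $\tilde c$ all evaluated at $p_a$.

The classes, and which of them a policy can reach, are the same for all success probabilities in $(0,1)$. Their stationary laws depend continuously on this probability. For small $\zeta$, every $p_a$ thus lies in $I$, and every optimal class at $p_a$ is best at $k_a$. The $k_a$ are separated, so by Lemma~\ref{lem:sojourn} no policy in $\Pi^*$ is optimal at two of the $p_a$. \hfill$\square$

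\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
Let $R=\lfloor M/3\rfloor-1$, and fix $T>1$ with $T^2>2^{R+3}\Gamma$.

{\it Step 1: The system.} The states are $o$, $y$, $\alpha_0,\ldots,\alpha_R$, $\omega_1,\ldots,\omega_R$, $\beta_0,\ldots,\beta_{R-1}$, and $M-3R-3$ further states on a path from $o$ to $\alpha_R$. Every state has self-transition probability $q$. The other jumps are as follows.
\begin{itemize}
\item For $n\geq1$, $\alpha_n$ jumps to $\omega_n$, which jumps to $\alpha_{n-1}$ or $\beta_{n-1}$ with equal probabilities.
\item For $n\geq1$, $\beta_n$ jumps to each of $\alpha_{n-1}$ and $\beta_{n-1}$ with probability $\frac12T^{-2^{R-n}}$, and otherwise to $o$.
\item $\alpha_0$ jumps to $o$, and $\beta_0$ jumps to $y$. The state $y$ jumps to $o$ with probability $\eta$, and otherwise to $\beta_0$.
\end{itemize}
The following errors are \emph{urgent} and cost $\sqrt{1-q}$ per slot:
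\begin{gather}
(\alpha_R,j)\text{ for }j\neq\alpha_R,\quad(y,\beta_0),\quad(\beta_0,y),\notag\\
(\alpha_{n-1},\alpha_n),\quad(\beta_{n-1},\omega_n),\quad(\alpha_{n-1},\beta_n),\quad(\beta_{n-1},\beta_n).\notag
\end{gather}
The error $(o,\alpha_0)$ is also urgent and costs $p_s$ per slot. All other errors cost nothing. We may take $N=2$, so the thresholds are $1$ and $\infty$.

{\it Step 2: The cost of a cycle.} Cut time into cycles at the jumps to $\alpha_R$. Their mean length depends on neither the policy nor the price. The optimal long-run cost per cycle lies between the least and the greatest optimal one-cycle cost, taken over the initial estimate.

Fix $\eta$ and $\kappa$, and let $q\to1$. Then $r_i(1)\to1$. For urgent errors $C(\infty)\to\infty$, while $C(1)$ tends to $1$ for $(o,\alpha_0)$ and to $0$ otherwise. The optimal one-cycle costs converge to those of an ideal problem in which updates are certain and are compulsory at urgent errors. For the upper limit, use an optimal ideal policy. For the lower limit, replace each urgent $C(\infty)$ by a constant so large that it is avoided in the limit problem. In both cases, the cost of each of the finitely many policies is continuous in the remaining data.

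In the ideal problem, let $a_n$ be the remaining cost of the cycle when a sojourn in $\alpha_n$ leaves the estimate equal to $\alpha_n$. Define $b_n$ in the same way for $\beta_n$. An estimate whose urgent errors can no longer occur in the cycle may be kept at no cost. The only real choice is whether to update at $\omega_n$, and hence
\begin{align}
a_0&=1+\kappa,\qquad b_0=\kappa(2/\eta-1),\notag\\
a_n&=\min\big\{\tfrac12(\kappa+a_{n-1}),\ \kappa+\tfrac12(\kappa+b_{n-1})\big\},\notag\\
b_n&=\tfrac12T^{-2^{R-n}}(2\kappa+a_{n-1}+b_{n-1}).\notag
\end{align}
A whole cycle costs $a_R$ or $a_R+\kappa$. Put $\kappa=\eta t/2$ and let $\eta\to0$. The recursion then holds with $\kappa=0$, $a_0=1$ and $b_0=t$.

{\it Step 3: The staircase.} This step follows~\cite{ABGJ,KaulVegh}. Define $\bar a_0=1$, $\bar b_0=t$ and, for $1\leq n\leq R$,
\begin{align}
\bar a_n=\min\{\bar a_{n-1},\bar b_{n-1}\},\quad\bar b_n=T^{-2^{R-n}}\max\{\bar a_{n-1},\bar b_{n-1}\}.\notag
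\end{align}
By induction, $2^{-n}\bar a_n\leq a_n\leq\bar a_n$, and likewise for $b_n$. Write $t=T^x$ and $d_n=\log_T(\bar b_n/\bar a_n)$. Then $d_0=x$ and
\begin{align}
d_n=|d_{n-1}|-2^{R-n},\qquad\bar a_R\bar b_R=t\,T^{1-2^R}.\notag
\end{align}
For $n\geq1$, induction shows that $d_n=(-1)^u2^{R-n}$ at $x=-2^R+2^{R-n+1}u$, $0\leq u\leq2^n$, and that $d_n$ is affine in $x$ between these points.

Let $t_u=T^{2u-2^R}$ for $0\leq u\leq2^R$, and let $B=T^{-2^{R-1}}$. It follows that $\bar a_R(t_u)=B\sqrt{t_u}$ for even $u$, and $\bar a_R(t_u)=TB\sqrt{t_u}$ for odd $u$. Choose $\eta$ small and then $q$ close to one. At the prices $\lambda_u=p_s\eta t_u/2$, there is then a common constant $B'>0$ such that
\begin{align}
\set{L}^*(\lambda_u)&\leq2B'\sqrt{t_u}&&\text{for even }u,\notag\\
\set{L}^*(\lambda_u)&\geq2^{-R-1}TB'\sqrt{t_u}&&\text{for odd }u.\notag
\end{align}

Suppose that a policy $\pi$ is within a factor $\Gamma$ of the optimum at two even indices $u<u'$. Its cost is convex and non-negative in the price, and $t_{u'}\geq T^2t_{u+1}=T^4t_u$. Therefore
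\begin{align}
\set{L}(\pi,\lambda_{u+1})&\leq\set{L}(\pi,\lambda_u)+\frac{t_{u+1}}{t_{u'}}\set{L}(\pi,\lambda_{u'})\notag\\
&\leq\frac{4\Gamma B'}{T}\sqrt{t_{u+1}}<\set{L}^*(\lambda_{u+1}),\notag
\end{align}
which is impossible. Each of the $2^{R-1}+1$ even indices thus needs its own policy. \hfill$\square$

\end{document}
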